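# BLOW-UPS AND THE MANIFOLD STRUCTURE OF CLOSED SETS IN Rⁿ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clarke's tangent cone to a closed set C ⊂ Rⁿ at x is the intersection of the limits of the sets (C − xⱼ)/tⱼ, where xⱼ → x in C and tⱼ ↓ 0. We prove that if each of these limits is homeomorphic to Rᵏ, and k ≠ 3, 4, then C is a topological k-manifold near x. No uniformity is required of the homeomorphisms. The statement is false for k = 3, and the case k = 4 is left open. For n ≠ 4, 5, a similar condition at a boundary point makes C locally a topological half-space with flat boundary.

## 1. INTRODUCTION

Fix a closed set C ⊂ Rⁿ and a point x ∈ C. A *blow-up* of C at x is a limit, in the sense of Painlevé and Kuratowski, of the form

Y = lim (C − xⱼ)/tⱼ, where xⱼ ∈ C, xⱼ → x, tⱼ ↓ 0. (1.1)

Let ℬ_C(x) be the collection of all blow-ups (they are called pseudotangent sets in [2]). By its sequential definition, Clarke's tangent cone is their common part:

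T_C(x) = ⋂ {Y | Y ∈ ℬ_C(x)}. (1.2)

Rockafellar [1] proved that this cone has interior exactly when C is, around x, the epigraph of a Lipschitzian function. A condition at one point thus determines the structure of a whole neighborhood. The intersection (1.2) discards a great deal, however. It has no interior for a surface of lower dimension, and it reduces to {0} for a boundary that keeps turning as the scale decreases. One is led to ask what the blow-ups themselves determine. If every one of them is topologically Euclidean, must C be a manifold?

The known answers rest on geometric control. When the blow-ups are k-planes, the answer is yes by Reifenberg's theorem [3]. Cheeger and Colding [4] extended that theorem to metric spaces (see also [5]), and David, De Pauw and Toro [6] replaced planes by minimal cones in R³. Manifolds have been recognized from the topology of their tangent cones by Lytchak and Nagano [7] under an upper curvature bound, and by Bruè, Pigati and Semola [8] for noncollapsed three-dimensional spaces with a lower Ricci bound.

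Our principal result is that for k ≠ 3, 4 no geometric control is needed. *If every blow-up of C at x is homeomorphic to Rᵏ, then C is a k-manifold near x* (Theorem 3). The blow-ups may be fractal, and their parametrizations may be unrelated to one another. For the same k, Reifenberg's planes can be replaced by any compact family of closed topological copies of Rᵏ that is invariant under rescaling and change of base point. The conclusion is topological: no Lipschitz or Hölder estimate is asserted for the charts.

For k = 3 the result is false (Counterexample 1). For k = 4 we do not settle it, although C × R is then a manifold near (x, 0). In every dimension C is, near x, a neighborhood retract and a homology manifold (Theorem 1 and Corollary 1). For n ≠ 4, 5 we also obtain a topological counterpart of Rockafellar's theorem on boundaries (Theorem 4).

Several ideas are borrowed. Approximation by one manifold at each scale comes from [3, 4]. The comparison of nearby manifolds through the Chapman–Ferry theorem follows Grove, Petersen and Wu [9] and Ferry [10]. Local homeomorphisms are patched as in Perelman's stability theorem [11]. The counterexample realizes a decomposition space of Ancel and Starbird [12] by the method of Semmes [13] (see also [14]).

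## 2. UNIFORM CONTRACTIBILITY

Open and closed balls are written B(z, r) and B̄(z, r), and d(p, A) is the distance from p to A. Maps are continuous, and manifolds have no boundary unless one is mentioned.

The closed subsets of Rⁿ containing 0 form a compact metrizable space under set convergence. Two such sets are *ε-close* if each point of either one in B(0, 1/ε) lies within ε of the other.

A *model family* of dimension k ≥ 1 is a nonempty compact collection ℱ of closed sets containing 0, each homeomorphic to Rᵏ, such that

(Y − y)/t ∈ ℱ whenever Y ∈ ℱ, y ∈ Y, t > 0.

A closed set C ∋ 0 is *ε-modelled* on ℱ if (C − z)/t is ε-close to some member of ℱ for every z ∈ C ∩ B(0, 1) and t ∈ (0, 1]. In that case (C − z)/(1 − |z|) is also ε-modelled, so conclusions proved near 0 hold near every point of C ∩ B(0, 1).

The collection ℬ_C(x) is compact by a diagonal argument, and it has the required invariance. If its members are homeomorphic to Rᵏ, it is therefore a model family. By (1.1), for any ε > 0 the set (C − x)/r is ε-modelled on it once r is small.

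Throughout Sections 2 and 3 a model family ℱ is fixed, and constants may depend on it.

**THEOREM 1.** There exist ε > 0 and Λ ≥ 1 such that every ε-modelled set C admits a map ρ_C: B(0, 1/Λ) → C with

|ρ_C(p) − p| ≤ Λ d(p, C), and |ρ_C(p) − z| ≤ Λ|p − z| for all z ∈ C. (2.1)

For Y ∈ ℱ, such a map ρ_Y exists on every bounded set.

*Proof.* We establish the following by induction on q ≥ 0.

(L_q) There exist ε and λ > 1 such that, if C is ε-modelled, z ∈ C and |z| + λt ≤ 1, then every map S^q → C ∩ B(z, t) extends to a map D^{q+1} → C ∩ B(z, λt).

Assume this in dimensions less than q. Consider a map τ: D^{q+1} → Rⁿ with τ(S^q) ⊂ C and d(τ, C) < γ everywhere. Triangulate the disk so that the image of each simplex has diameter less than γ. Keep τ on S^q, and send each interior vertex to a point of C nearest to its image. Extend into C over the q-skeleton by the induction hypothesis, and into Rⁿ over the (q + 1)-simplices by coning.

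The resulting map τ′ is within cγ of τ, and it sends each simplex to a set of diameter less than cγ. Here c depends only on q and the constants already found. The construction is available whenever the cγ-neighborhood of the image of τ lies in B(0, 1).

Put θ = 1/(2c). Each Y ∈ ℱ is closed and homeomorphic to Rᵏ, so Tietze's theorem gives a retraction π: Rⁿ → Y. All closed sets A in some neighborhood of Y satisfy

|π(p) − p| < θ on A ∩ B̄(0, 1), and d(·, A) < θ on π(B̄(0, 1)).

A map σ: S^q → A ∩ B(0, 1) can then be contracted by moving linearly to πσ and following π(sσ) as s decreases to 0. This contraction stays within θ of A, and inside a ball that depends only on Y.

Finitely many of these neighborhoods cover ℱ. Their union contains every set that is ε-close to a member of ℱ, if ε is small. Hence there is R ≥ 1 such that every σ: S^q → C ∩ B(z, t) has an extension τ into B(z, Rt) with d(τ, C) < θt.

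The corresponding τ′ takes values in B(z, (R + 1)t). It maps the q-skeleton into C and each (q + 1)-simplex to a set of diameter less than t/2. Repeat the operation inside each such simplex, with t/2 in place of t and the image of a vertex in place of z, and continue indefinitely. The changes decrease geometrically, and all values stay in B(z, 2(R + 1)t). The uniform limit is an extension of σ with values in C. This proves (L_q) with λ = 2R + 3.

Now take a locally finite triangulation of Rⁿ \ C in which diam Δ ≤ d(Δ, C) for every simplex Δ. Send each vertex to a nearest point of C. Over the simplices near 0, extend by (L₀), …, (L_{n−1}), each time with t comparable to the diameter of the image of the boundary. Together with the identity on C, this gives a map satisfying the first inequality in (2.1), which also ensures continuity at points of C. The second inequality follows on increasing Λ.

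The assertion about Y ∈ ℱ follows by scaling, since each Y/t is ε-modelled. ∎

Applying ρ_Y to a linear contraction, one sees that

Y ∩ B(y, s) is contractible in Y ∩ B(y, Λs) for all Y ∈ ℱ, y ∈ Y, s > 0. (2.2)

The same holds for closed balls.

**COROLLARY 1.** If ε is small enough and C is ε-modelled, then C ∩ B(0, 1) is locally contractible and has the local integral homology of Rᵏ at each point. For k ≤ 2 it is a k-manifold.

*Proof.* Local contractibility follows from (2.1). Fix z ∈ C near 0, and write Gᵢ(A, s) = Hᵢ(A, A \ B̄(z, s)). Let Iᵢ(s) be the image of Gᵢ(C, 4Λs) in Gᵢ(C, s). Then Hᵢ(C, C \ {z}) is the direct limit of the groups Iᵢ(s) as s ↓ 0.

Take a small t and normalize so that z = 0 and t = 1. Choose Y ∈ ℱ that is ε-close to C, and put γ = 1/100. On B(0, 6Λ), the maps u = ρ_Y on C and v = ρ_C on Y move points by at most Λε. Their composites are homotopic to the inclusions along retracted segments, whose diameters are O(Λ²ε). For small ε, excision therefore gives homomorphisms

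u_\*: Gᵢ(C, s) → Gᵢ(Y, s − γ), v_\*: Gᵢ(Y, s) → Gᵢ(C, s − γ)

for 1/4 ≤ s ≤ 5Λ, whose composites are the natural restrictions.

For s = 1 or 1/2, the homomorphism defining Iᵢ(s) thus factors through

Gᵢ(Y, 4Λs − γ) → Gᵢ(Y, s + γ).

By Alexander duality this is the restriction in Čech cohomology of degree k − i between two closed balls of Y. By (2.2), its image is zero for i ≠ k and is generated by the fundamental class [Y] for i = k.

Consequently Iᵢ(s) = 0 for i ≠ k. The class μ = v_\*[Y] is defined compatibly at all radii from 1/2 to 4Λ, so it generates I_k(s). It has infinite order because u_\*μ = [Y]. Hence I_k(t) → I_k(t/2) is an isomorphism of infinite cyclic groups for all small t.

Finally, locally contractible homology manifolds of dimension at most two are manifolds [15]. ∎

## 3. RESOLUTION BY A MANIFOLD

A proper surjection from a manifold is *cell-like* if each of its fibers is contractible in every one of its neighborhoods.

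**THEOREM 2.** Let k ≥ 5. If ε is small enough and C is ε-modelled on ℱ, there is a cell-like map from a k-manifold onto C ∩ B(0, 1/5).

Two results of geometric topology will be used. A proper map h: M → N is a *γ-equivalence over* Z ⊂ N if there is a map g: Z → M with the following properties. The map hg is homotopic to the inclusion of Z by a homotopy whose tracks have diameter less than γ. The map gh is homotopic to the inclusion of h⁻¹(Z) by a homotopy whose tracks have h-images of diameter less than γ.

**(CF)** Let N be an open subset of Rᵏ, k ≥ 5, with any compatible metric. Let Z ⊂ N be compact, and let O be open with cl O ⊂ int Z. For each η > 0 there is γ > 0 such that, if a proper map h from a k-manifold to N is a γ-equivalence over Z, then on h⁻¹(O) it is within η of an open embedding into N.

This is the approximation theorem of Chapman and Ferry [16], in the local form given by their induction over handles.

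**(EK)** Let G be open in a manifold Y, and let K ⊂ G be compact. Suppose open embeddings κⱼ: G → Y converge uniformly to the inclusion. Then for large j there are homeomorphisms of Y that agree with κⱼ on K, are supported in a compact subset of G, and converge uniformly to the identity.

This is the standard consequence of the deformation theorem of Edwards and Kirby [17]; cf. [11, Lemma 4.7].

For an open set U, write U[a] = {p | B̄(p, a) ⊂ U}. A *δ-approximation* of a closed set C over a bounded open set U is a proper map f: M → U, where M is a k-manifold (possibly empty), satisfying the following conditions.

(a) For every z ∈ C ∩ U, the set C − z is δ-close to a member of ℱ.

(b) One has d(f(p), C) ≤ δ for all p. Also f⁻¹B(z, δ) ≠ ∅ whenever z ∈ C and B(z, δ) ⊂ U.

(c) If z ∈ C, 0 < s ≤ 1 − δ and B(z, Λs + δ) ⊂ U, then f⁻¹B(z, s) is contractible in f⁻¹B(z, Λs + δ).

These conditions persist under restriction over a smaller open set. If f is changed by at most γ, the new map is a (δ + (Λ + 1)γ)-approximation over U[γ].

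**LEMMA 1.** Let fⱼ: Mⱼ → Uⱼ be δⱼ-approximations of Cⱼ, with δⱼ → 0. Suppose Cⱼ converges to a translate Y of a member of ℱ, and all the Uⱼ contain a fixed neighborhood of a compact set K. Then there are an open set O ⊃ Y ∩ K in Y and, for large j, open embeddings φⱼ: O → Mⱼ such that fⱼφⱼ converges uniformly to the inclusion and φⱼ(O) ⊃ fⱼ⁻¹(K).

*Proof.* Let K_b denote the open b-neighborhood of K, and choose a > 0 with K_{6a} ⊂ Uⱼ for all j. Over K_{6a}, the maps hⱼ = ρ_Y fⱼ satisfy |hⱼ − fⱼ| → 0, by (b) and (2.1). Restrict hⱼ to the preimage of N = Y ∩ K_{5a}. It is then proper for large j.

By (b) and (c) there are s₀ > 0 and γⱼ → 0 such that, for y ∈ Y ∩ K_{4a} and s ≤ s₀,

hⱼ⁻¹B(y, γⱼ) ≠ ∅, and hⱼ⁻¹B(y, s) is contractible in hⱼ⁻¹B(y, Λs + γⱼ). (3.1)

Triangulate Y ≅ Rᵏ with mesh less than γⱼ near cl K_{3a}. Use (3.1), first at the vertices and then on successive skeleta, to construct a map gⱼ on Y ∩ K_{3a} with |hⱼgⱼ − id| = O(γⱼ). Retracted segments give a homotopy of size O(γⱼ) from hⱼgⱼ to the inclusion.

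Put Z = Y ∩ cl K_{2a}. The compact set hⱼ⁻¹(Z) has dimension at most k. Its inclusion is therefore homotopic, by an arbitrarily small homotopy, to a composite vu through a finite polyhedron P of dimension at most k. Subdivide P finely and apply (3.1) to the cells of P × [0, 1]. This joins v to gⱼhⱼv by a homotopy whose tracks have hⱼ-images of diameter O(γⱼ). Hence

id ≃ vu ≃ gⱼhⱼvu ≃ gⱼhⱼ

with control of the same order. Thus hⱼ is an O(γⱼ)-equivalence over Z.

Let O′ = Y ∩ K_a and O = Y ∩ K_{a/2}. By (CF) there are open embeddings ψⱼ: hⱼ⁻¹(O′) → Y with |ψⱼ − hⱼ| → 0. Cover cl O by finitely many connected open sets V with compact closure in O′. For large j, the image of ψⱼ meets each V by (3.1). Its intersection with V is open, and it is closed in V because hⱼ is proper. So the image contains O.

Take φⱼ = ψⱼ⁻¹ on O. If fⱼ(p) ∈ K and j is large, then hⱼ(p) ∈ O′ and ψⱼ(p) ∈ O, which gives the last assertion. ∎

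The next lemma says that approximations are unique, with an accuracy independent of the size of U. Put A = 5√n, and let Q(v, a) be the open cube v + (−a, a)ⁿ. Color the lattice Zⁿ by its N = 8ⁿ residue classes modulo 8, numbered from 1 to N.

**LEMMA 2.** For every η > 0 there is δ > 0 with the following property. If f: M → U and f′: M′ → U are δ-approximations of the same set, there is an open embedding e: f⁻¹(U[A]) → M′ such that |f′e − f| ≤ η and the image of e contains f′⁻¹(U[2A]).

*Proof.* It suffices to treat a sequence of such data with δⱼ → 0, and to construct, for large j, embeddings whose errors |f′e − f| tend to zero uniformly. The index j will be suppressed.

Consider the lattice points v with Q(v, 4) ⊂ U. Let Dᵢ(a) be the union of the cubes Q(v, a) over those of color at most i. We show by induction on i that, for each fixed a < 2, there are open embeddings of f⁻¹Dᵢ(a) into M′ with errors tending to zero. For i = 0 there is nothing to prove.

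Choose a < a₁ < a₂ < a₃ < a₄ < 2, and let e be given on f⁻¹Dᵢ(a₄). We claim that for each v of color i + 1 there is an open embedding

e_v: f⁻¹Q(v, 2) → M′, with e_v = e over Q(v, 2) ∩ Dᵢ(a₁),

and that the errors tend to zero uniformly in v.

If not, there are η > 0 and a subsequence along which some v admits no such embedding with error at most η. Translate these points v to 0. Then f⁻¹Q(0, 2) is nonempty, so C meets Q(0, 3). By (a), we may assume that C converges to a translate Y of a member of ℱ. Only finitely many patterns of cubes occur in Q(0, 4), so we may also assume that the pattern is constant.

Lemma 1, with K = cl Q(0, 3), gives embeddings φ and φ′ into M and M′. The maps κ = φ′⁻¹eφ are defined on

G = Y ∩ Dᵢ(a₃) ∩ Q(0, 2.8)

and converge there to the inclusion. By (EK), there are homeomorphisms κ̃ of Y, supported in G and tending to the identity, which agree with κ on

Y ∩ cl Dᵢ(a₂) ∩ cl Q(0, 2.4).

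Then e_v = φ′κ̃φ⁻¹ has the required properties for large j. This contradiction proves the claim.

The cubes of color i + 1 are disjoint. Hence e and the e_v combine to a local homeomorphism on f⁻¹D_{i+1}(a₁). Suppose two points over D_{i+1}(a) have the same image. Their f-values differ by o(1), so both lie over one cube Q(v, a₁), where the map is injective. This completes the induction. Since D_N(1) ⊃ U[A], we obtain e.

Suppose finally that, along a subsequence, a point q ∈ f′⁻¹(U[2A]) is omitted by e. Translate f′(q) to 0, pass to a limit Y, and apply Lemma 1 with K = B̄(0, 1). The embeddings φ′⁻¹eφ converge to the inclusion on Y ∩ B(0, 1/2). By Brouwer degree, their images eventually contain a fixed neighborhood of 0 in Y. But φ′⁻¹(q) → 0, a contradiction. ∎

**LEMMA 3.** There is a constant A′ with the following property. For every δ > 0 there is ε > 0 such that, if (a) holds over U with ε in place of δ, then C has a δ-approximation over U[A′].

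*Proof.* Again take a sequence of data, now with εⱼ → 0. Put

b = 2A + 1, c = Λ + 1, L = N(b + c), aᵢ = 2 − i/N.

Consider the lattice points v with Q(Lv, 2L) ⊂ U. Let Dᵢ be the union of the cubes Q(Lv, Laᵢ) over those of color at most i. We construct o(1)-approximations over Dᵢ by induction. This will suffice, because D_N ⊃ U[3L√n].

Let f: M → D = Dᵢ be given, and let E be the union of the disjoint cubes Q(Lv, 2L) of color i + 1. If such a cube Q contains a point z ∈ C, choose Y ∈ ℱ that is ε-close to C − z, and take the inclusion (z + Y) ∩ Q → Q. Otherwise take the empty manifold. By (2.2), these maps together form an o(1)-approximation f′: M′ → E.

Apply Lemma 2 over D ∩ E to obtain e with |f′e − f| → 0. Choose a continuous χ: Rⁿ → [0, 1], supported in (D ∩ E)[A] and equal to 1 on (D ∩ E)[2A]. Define

f̃ = f + χ(f)(f′e − f),

with f̃ = f off the domain of e. For large j, the map e carries f̃⁻¹(D[b] ∩ E[b]) homeomorphically onto f′⁻¹(D[b] ∩ E[b]), and f′e = f̃ on that set.

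Glue f̃⁻¹(D[b]) to f′⁻¹(E[b]) by e. The gluing is along the full preimages of an open set. The result is therefore a Hausdorff manifold with a proper map to D[b] ∪ E[b].

Restrict this map over D_{i+1}, which lies in D[b + c] ∪ E[b + c]. Each ball occurring in (b) or (c) has radius at most c, so it lies in D[b] or in E[b]. The conditions are thus inherited from f̃ or f′. ∎

*Proof of Theorem 2.* Choose δ < 1/4 so that Lemma 2 holds with accuracy 2δ and η = 1/10. Choose ε ≤ δ by Lemma 3. Let r₀ = 1/(100(A + A′)) and r_m = 2⁻ᵐr₀.

Lemma 3, applied to C/r_m, gives maps f_m: M_m → B(0, 1/2) that are δ-approximations when lengths are measured in units of r_m. In units of r_{m+1}, both f_m and f_{m+1} are 2δ-approximations. Lemma 2 gives open embeddings e_m, from open subsets of M_m into M_{m+1}, with

|f_{m+1}e_m − f_m| ≤ r_m/20.

The domain and the image of e_m both contain all points lying over B(0, 2/5).

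Let M = f₀⁻¹B(0, 1/3). The composites E_m = e_{m−1} ⋯ e₀ are defined on M, since the total displacement is at most r₀/10. Tracing points backward shows likewise that E_m(M) ⊃ f_m⁻¹B(0, 1/4). The maps F_m = f_m E_m converge uniformly to a map F: M → C, and

|F − F_m| ≤ r_m/10. (3.2)

By (3.2) with m = 0, F is proper over B(0, 1/5). Its image is dense in C ∩ B(0, 1/5) by (b), so it contains that set.

For z in that set, the fiber F⁻¹(z) lies in F_m⁻¹B(z, r_m/2). By (c), transported through E_m, and by (3.2), the fiber is contractible in F⁻¹B(z, (Λ + 2)r_m). By properness these sets form a neighborhood base of the fiber. Thus F is cell-like over C ∩ B(0, 1/5). ∎

## 4. RECOGNITION OF MANIFOLDS

**THEOREM 3.** Let k ≥ 1 and k ≠ 3, 4.

(i) For every model family ℱ of dimension k there is ε > 0 such that, if C is ε-modelled on ℱ, then C ∩ B(0, 1) is a topological k-manifold.

(ii) If every blow-up of a closed set C ⊂ Rⁿ at x ∈ C is homeomorphic to Rᵏ, then a neighborhood of x in C is a topological k-manifold.

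A metric space has the *disjoint disks property* if any two maps of D² into it can be uniformly approximated by maps with disjoint images. Edwards' theorem [18] (see [19] for k = 5) states that a finite-dimensional absolute neighborhood retract with this property is a k-manifold, provided that it is a cell-like image of a k-manifold and k ≥ 5.

It remains to separate disks. The point of the next lemma is that the separation does not depend on the complexity of the maps.

**LEMMA 4.** Let k ≥ 5. For each η ∈ (0, 1) there is δ ∈ (0, η) with the following property. Suppose C is δ-close to a member of ℱ and has a map ρ_C satisfying (2.1) on B(0, 4). Then any maps α, β: D² → C can be changed by at most η into maps α′, β′: D² → C such that

|α′(p) − β′(q)| ≥ δ whenever |α(p)| ≤ 2 and |β(q)| ≤ 2.

Each map is changed only where its value lies in B(0, 3).

*Proof.* Otherwise there are counterexamples Cⱼ, αⱼ, βⱼ with δⱼ → 0 and Cⱼ → Y ∈ ℱ. Fix a cubical grid in Rⁿ of small mesh s. Approximate αⱼ and βⱼ by piecewise linear maps, and project from generic points within the cells of dimension greater than two. This yields maps α̂ⱼ, β̂ⱼ into the 2-skeleton, within (1 + √n)s of the original maps.

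Let P be the finite complex formed by the 2-cells that meet the (2 + √n)s-neighborhood of Y ∩ B̄(0, 4). For large j, one has α̂ⱼ(p) ∈ P whenever |αⱼ(p)| ≤ 3, and similarly for βⱼ.

Since Y ≅ Rᵏ and k ≥ 5, general position gives maps a, b: P → Y that are within s of ρ_Y and have disjoint images. They do not depend on j, and by (2.1) they move points by O(s).

Let χ be a cutoff equal to 1 on B̄(0, 2) and supported in B(0, 3). Where |αⱼ| < 3, put

αⱼ′ = ρ_{Cⱼ}(αⱼ + χ(αⱼ)(aα̂ⱼ − αⱼ)).

Elsewhere put αⱼ′ = αⱼ. Define βⱼ′ in the same way, using b. By (2.1) the changes are O(s), and hence at most η if s was chosen small enough.

Where |αⱼ| ≤ 2, one has |αⱼ′ − aα̂ⱼ| ≤ Λ d(aα̂ⱼ, Cⱼ) → 0 uniformly, and similarly for βⱼ. The values in question are therefore eventually separated by half the distance between a(P) and b(P). This exceeds δⱼ for large j, a contradiction. ∎

*Proof of Theorem 3.* Part (ii) is part (i) applied to ℱ = ℬ_C(x). For k ≤ 2, part (i) is Corollary 1.

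Let k ≥ 5, and put X = C ∩ B(0, 1/(5Λ)). By Theorems 1 and 2, X is a Euclidean neighborhood retract and a cell-like image of a k-manifold. It suffices to verify the disjoint disks property.

There is a number J, depending only on n, such that any r-separated set in Rⁿ can be divided into J classes, each 10r-separated. Put η₁ = 1/100. Let δᵢ correspond to ηᵢ in Lemma 4, and put η_{i+1} = δᵢ/10. Require ε ≤ δ_J.

Given α, β: D² → X, take a small r > 0 and a maximal r-separated subset Z of α(D²). Divide Z into classes as above. At step i, apply Lemma 4 to the current maps, at scale r and with tolerance ηᵢ, around every point of class i. The balls B(z, 3r) within one class are disjoint, so these changes do not interfere. The total displacement is at most r/90, and the displacement after step i is at most δᵢr/9.

Suppose the final maps take the same value at p and q. Choose z ∈ Z within r of α(p), and let i be its class. Just before step i, both values lay in B(z, 2r). Just after it they were at least δᵢr apart. The later steps reduce their distance by at most 2δᵢr/9, a contradiction.

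The final images are thus disjoint. Since r is arbitrarily small, X has the disjoint disks property. ∎

**COROLLARY 2.** Suppose every blow-up of C at x is homeomorphic to Rᵏ. If k = 4, then C × R is a manifold near (x, 0). If k = 3, the same is true of C × R².

*Proof.* All blow-ups of the product are homeomorphic to R⁵. ∎

**COROLLARY 3.** Let (X, d) be a complete doubling metric space, let x ∈ X, and let k ≠ 3, 4. Suppose every pointed Gromov–Hausdorff limit of spaces (X, d/tⱼ, xⱼ), with xⱼ → x and tⱼ ↓ 0, is homeomorphic to Rᵏ. Then X is a k-manifold near x.

*Proof.* By Assouad's theorem [20], (X, √d) is bi-Lipschitz equivalent to a closed set C in some Rⁿ. Given a blow-up of C with scales tⱼ, pass to a subsequence along which (X, d/tⱼ², xⱼ) converges. The rescaled equivalences subconverge to a homeomorphism between the two limits. Theorem 3 now applies. ∎

**COROLLARY 4.** Suppose (C − p)/t converges to a k-plane as t ↓ 0 for one point p ∈ C, where k ≠ 3, 4. Suppose also that the quasiconformal homeomorphisms of Rⁿ preserving C act transitively on C. Then C is a topological k-manifold.

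*Proof.* Fix a unit vector u. Let E_m consist of the points g(p), where g is m-quasiconformal, preserves C, and satisfies 1/m ≤ |g(p + u) − g(p)| ≤ m. Normalized quasiconformal maps form compact families, so each E_m is closed. By Baire's theorem, some E_m is a neighborhood in C of a point x.

For a sequence as in (1.1), write xⱼ = gⱼ(p) with such maps gⱼ. Choose sⱼ → 0 with |gⱼ(p + sⱼu) − xⱼ| = tⱼ. The maps y ↦ (gⱼ(p + sⱼy) − xⱼ)/tⱼ subconverge to a homeomorphism of Rⁿ, which carries the k-plane onto the blow-up. Hence C is a manifold near x, and by transitivity everywhere. ∎

*Counterexample 1.* Theorem 3 fails for k = 3. There is a compact set in R⁷ that is not a manifold, although every blow-up at every point is homeomorphic to R³.

Let T ⊂ S³ be a standard solid torus. The Bing pattern B consists of two clasped solid tori e₁(T), e₂(T) in int T, each contained in an open 3-cell in T. The Whitehead pattern W consists of one self-clasped solid torus e₀(T). A sequence w of the letters B and W prescribes an iteration of these patterns. Let T/w and S³/w be obtained by collapsing each component of the resulting nested intersection to a point. We use two known facts.

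- If W occurs only finitely often, then T/w is homeomorphic to T by a homeomorphism equal to the identity on ∂T. This is Bing's shrinking theorem [21], applied after the last W.
- If the i-th W is preceded by a run of exactly cᵢ letters B, the decomposition is shrinkable if and only if Σ cᵢ2⁻ⁱ = ∞ [12].

Take cᵢ = i. The decomposition is then not shrinkable. It is cellular, because B occurs infinitely often. A cellular decomposition of S³ with a manifold quotient is shrinkable [22], so S³/w is not a manifold.

Let D be the closed unit ball of R⁷. Choose homotheties S₁, S₂ of ratio λ < 1 that carry D to disjoint balls in its interior, and put S₀ = S₁. Fix a smooth embedding ι: ∂T → ∂D.

For each pattern, embed the block T \ ⋃ int eᵢ(T) smoothly in D \ ⋃ int Sᵢ(D). Use the boundary values ι and Sᵢιeᵢ⁻¹, make the embedding radial near the boundary spheres, and keep its interior away from them. This is possible by general position, since the target is 5-connected and 7 > 2·3.

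Iterate these two blocks according to w, and let P(w) be the closure of their union. Nested tori correspond to nested balls, so P(w) is homeomorphic to T/w. Attach a copy of S³ \ int T outside D in the same manner. The resulting set C is homeomorphic to S³/w. It is smooth off the Cantor set K determined by the nested balls.

Consider a blow-up Y given by (1.1). If d(xⱼ, K)/tⱼ → ∞, then tⱼ is negligible compared with the block containing xⱼ. There are only finitely many shapes of blocks and junctions, so Y is a 3-plane.

Otherwise, after passing to a subsequence and translating and dilating Y, we may suppose that xⱼ ∈ K and tⱼ = λ^{dⱼ}. For each m, consider the ball of generation dⱼ − m containing xⱼ. By diagonal selection, these balls converge after rescaling, and the corresponding tails of w converge to a sequence w_m. Because cᵢ → ∞, each w_m contains at most one W.

The limit balls exhaust R⁷, and P(w) depends continuously on w. Hence Y is an increasing union of sets Y_m similar to P(w_m). By the first fact above, the pair (Y_{m+1}, Y_m) is homeomorphic to (T, e₁(T)) or (T, e₂(T)) for all but at most one m. So for large m, Y_m lies in an open 3-cell in Y_{m+1}. An increasing union of open 3-cells is homeomorphic to R³ [23], and therefore Y ≅ R³.

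*Counterexample 2.* It is not enough for the blow-ups to be k-manifolds, nor can the base point in (1.1) be held fixed. In R^{k+1}, let C consist of Rᵏ × {0} and, for i ≥ 3, the spheres of radius 4⁻ⁱ centered at (2⁻ⁱ, 0, …, 0, 2·4⁻ⁱ). Every blow-up is a hyperplane, or the disjoint union of a hyperplane and a sphere. Every blow-up with fixed base point is a hyperplane. Yet C is not locally connected at 0.

## 5. BOUNDARIES OF CLOSED SETS

A *topological half-space* will mean the image of {p | pₙ ≥ 0} under a homeomorphism of Rⁿ fixing 0. At a boundary point where int T_C(x) ≠ ∅, it follows from [1] that every blow-up taken along the boundary is a Lipschitzian epigraph, and so is a set of this kind. The next theorem retains only that topological information.

**THEOREM 4.** Let n ≥ 2 and n ≠ 4, 5. Let x be a boundary point of a closed set C ⊂ Rⁿ. Suppose every limit (1.1) with xⱼ ∈ ∂C is a topological half-space. Then some homeomorphism of a neighborhood V of x onto Rⁿ carries C ∩ V onto a closed half-space.

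*Proof.* Put S = ∂C. Let Cⱼ = (C − xⱼ)/tⱼ converge to H, with xⱼ ∈ S, and put Sⱼ = ∂Cⱼ.

If p is a cluster point of the Sⱼ, then H − p is another limit of the kind in the hypothesis, so p ∈ ∂H. Conversely, any ball centered on ∂H eventually meets both Cⱼ and its complement, and hence meets Sⱼ. Thus Sⱼ → ∂H. It follows that each compact subset of int H eventually lies in int Cⱼ. Each compact subset of Rⁿ \ H eventually misses Cⱼ.

All blow-ups of S at x are therefore homeomorphic to Rⁿ⁻¹. By Theorem 3, S is an (n − 1)-manifold near x. We show next that small loops in its complement have small contractions there.

Let Ω be either int C or Rⁿ \ C, and put Ω_s = {p ∈ Ω | d(p, S) ≥ s}. The following statements hold for all p near x and all small t.

(i) There is a constant c ∈ (0, 1) such that B(p, 2t) meets Ω_{ct} whenever p ∈ Ω ∪ S.

(ii) For each a ∈ (0, 1) there is b ∈ (0, a) such that Ω_{at} ∩ B(p, t/a) is contractible in Ω_{bt} ∩ B(p, t/b).

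In (ii), the neighborhood of x and the bound on t may depend on a.

Statement (i) is immediate if d(p, S) ≥ t. Statement (ii) follows from convexity of balls if d(p, S) ≥ 2t/a. In the remaining cases, take a sequence of counterexamples and rescale by 1/t about points of S nearest to p. In the limit H, the origin adheres to both sides of ∂H, which contradicts the failure of (i). Each side is homeomorphic to Rⁿ, so its compact subsets contract within larger compact subsets. This contradicts the failure of (ii).

Now let σ be a loop in Ω ∩ B(z, t), where z ∈ S is near x. Put tᵢ = 2⁻ⁱt, and choose m so that σ lies in Ω_{2t_m}. Divide the circle at points w_l into arcs whose images have diameter less than t_m. By (i), choose

p_{i,l} ∈ Ω_{ctᵢ} ∩ B(σ(w_l), 2tᵢ) for 0 ≤ i ≤ m, with p_{m,l} = σ(w_l).

Apply (ii) with a = min(c/2, 1/4) to join p_{i,l} to p_{i,l+1} and to p_{i+1,l} by paths in Ω_{btᵢ} ∩ B(σ(w_l), tᵢ/b). At level m use the arcs of σ. A second application of (ii), with a = b/2, fills each of the resulting quadrilaterals and contracts the loop at level 0. Hence σ contracts in Ω ∩ B(z, Rt), where R is independent of σ, z and t.

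Any loop missing S lies in one of the two sets Ω. So the complement of S is locally simply connected at each point of S near x. A codimension-one submanifold with this property is locally flat, by Bing [24] for n = 3 and by Černavskiĭ and Daverman (see [25]) for n ≥ 5. For n = 2, local flatness follows from the Schoenflies theorem.

In a flattening chart, each of the two sides of S lies wholly in int C or wholly outside C. By (i) with p = x, both possibilities occur. The chart therefore carries C onto a closed half-space. ∎
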